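# The Number of Reduced Sentences in Model Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng gave a refinement operator that is complete for reduced sentences, and argued that it needs far less memory than an operator for all sentences. We determine how much smaller the search space becomes. Fix a finite language and a bound on the size of a literal, let $a$ be the largest number of variables in such a literal, and count the sentences with at most $m$ literals up to renaming. As $m$ grows, the proportion of reduced sentences tends to 1 if $a\ge3$, and is asymptotic to $(\ln m)/(2m)$ if $a=2$. For no value of $a$ does reduction shrink the space by more than a polynomial factor. For Horn sentences, even identifying logically equivalent sentences gains at most a polynomial factor, and only a factor $1+o(1)$ if $a\ge3$.

## 1 Introduction

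Shapiro's Model Inference System [12] searches for hypotheses by repeatedly applying a refinement operator to the empty sentence. Different sentences may subsume each other, and it is wasteful to keep more than one of them. The natural one to keep is the reduced sentence of Plotkin [11].

Van der Laag and Nienhuys-Cheng [14] showed that Shapiro's operator misses some reduced sentences. They replaced it by a complete operator $\rho_{\mathrm r}$, working in a space bounded by a measure called newsize. This operator relies on inverse reduction, which is expensive. Their argument for accepting the expense is that reduced sentences form a much smaller space than the one searched by Laird's operator $\rho_{\mathrm L}$ [6]. They left the comparison for later research.

Several limits of refinement have been found since. Niblett [10] showed that natural complete operators produce non-reduced clauses. On the unbounded space no operator is locally finite, proper and complete [15]. Bounded spaces can have exponentially long chains and a large branching factor [1]. None of these results tells us how many sentences are reduced, and we know of no earlier asymptotic formula for their proportion.

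In this article we find that proportion for every finite language, function symbols included, when the size of a literal is bounded by a constant and the number $m$ of literals grows. If a literal can hold three variables, almost every sentence is reduced. If it can hold two but not three, about one sentence in $2m/\ln m$ is reduced. A complete operator must reach every equivalence class, so these numbers limit what any such operator can save on the whole space.

One might hope to do better with logical equivalence, although implication is undecidable even for Horn sentences [8]. We show that, if a literal can hold three variables, almost every Horn sentence is already the unique shortest sentence in its logical equivalence class.

Sect. 2 fixes the terminology. Sect. 3 counts the reduced sentences, and Sect. 4 treats logical equivalence. In Sect. 5 we return to the two operators. Sect. 6 relates the proofs to work on random graphs.

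## 2 Reduction, Size and Width

Let $\mathcal L$ be a first order language without equality, with finitely many predicate and function symbols. Constants are functions of arity zero. A *sentence* is a finite set of literals, read as their universally quantified disjunction. It is a *Horn sentence* if at most one literal is positive. Whenever we count sentences, alphabetical variants are counted once.

**Definition 1.** [11] A sentence $p$ *subsumes* $q$ if $p\theta\subseteq q$ for some substitution $\theta$. Sentences that subsume each other are *subsume equivalent*. A sentence is *reduced* if it subsumes none of its proper subsets.

Every subsume equivalence class has exactly one reduced member, and every member contains a variant of it [11].

**Definition 2.** [14] The *rsize* of a literal is its number of occurrences of predicate, function and variable symbols, minus its number of distinct variables. A sentence has *newsize* at most $(k,m)$ if it has at most $m$ literals, each of rsize at most $k$. We write $\mathcal S(k,m)$ for the set of these sentences.

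From now on $\mathcal L$ and $k\ge1$ are fixed.

**Definition 3.** A *pattern* is a literal of rsize at most $k$, taken up to renaming. Its distinct variables, in order of first occurrence, are its *slots*. The *width* $a$ is the largest number of slots of a pattern. A pattern with $a$ slots is *full*, and so is a literal with such a pattern.

There are finitely many patterns. We write $A(t_1,\dots,t_a)$ for the result of putting terms in the slots of a full pattern $A$.

*Example 1.* If no function symbol has arity above 1, the width is the largest arity of a predicate. It is 3 for the language of *plus*, successor and zero. If there is a binary function symbol and a predicate of positive arity, the width is at least $k$.

**Lemma 4.** *A literal of rsize at most $k$ has at most $a$ occurrences of variables and constants together. In particular, a full literal has no constant and no repeated variable.*

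*Proof.* Replacing each such occurrence by its own new variable does not increase rsize. □

The *terms* of a set of literals are the subterms of their arguments. The *degree* of a term in a sentence is the number of literals in which it occurs. A literal *meets* a set of variables if it contains one of them.

## 3 The Proportion of Reduced Sentences

**Theorem 5.** *Fix $\mathcal L$ and $k$, with width $a$. Let $N(m)=|\mathcal S(k,m)|$, and let $R(m)$ be the number of reduced sentences in $\mathcal S(k,m)$. As $m\to\infty$:*

1. *If $a\ge3$, then $R(m)/N(m)\to1$.*
2. *If $a=2$, then $R(m)/N(m)=(1+o(1))\dfrac{\ln m}{2m}$.*
3. *If $a\le1$, then $R(m)=O(1)$ and $N(m)=\Theta(m^{2^t-1})$, where $t$ is the number of patterns with one slot.*

The proof studies a random sentence. For $a=2$, the main reason that it fails to be reduced turns out to be a variable of degree 1. We compute the probability that there is no such variable, and then exclude all other ways of mapping the sentence into itself.

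In Sects. 3.1–3.5 we assume $a\ge2$. For later use we work with any set $\Pi$ of patterns that includes a full one, and consider only sentences whose patterns lie in $\Pi$. Let $N_m$ be the number of these with exactly $m$ literals.

We take $m$ large. Constants may depend on $\mathcal L$, $k$ and $\Pi$. The letter $\lambda$ stands for $(\ln m)^c$, where the constant $c$ may differ between occurrences. A quantity is *negligible* if it is $O(m^{-c})$ for every $c$. We define $\nu$ by
$$\nu\ln\nu=am,\qquad\text{so that}\qquad \nu=(1+o(1))\,am/\ln m .$$

### 3.1 Drawing a Sentence at Random

An *automorphism* of $q$ is a permutation $\pi$ of its variables with $q\pi=q$. On the sentences with $m$ literals we put
$$W_m=\sum_q\frac1{|\mathrm{Aut}\,q|},\qquad \Pr(q)=\frac1{W_m\,|\mathrm{Aut}\,q|}.$$
Thus a family $\mathcal F$ has at least $W_m\Pr(\mathcal F)$ members.

Let $\Lambda_n$ be the set of literals with a pattern in $\Pi$ and variables among $x_1,\dots,x_n$. Its size $M(n)$ is a polynomial in $n$ of degree $a$.

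**Lemma 6.** *Draw $n$ with probability proportional to $w_n=\binom{M(n)}m/n!$, and then draw an $m$-element subset of $\Lambda_n$ uniformly.*

1. *The resulting sentence has distribution $\Pr$.*
2. *Except with negligible probability, $|n-\nu|\le m^{2/3}$.*
3. *$W_{m-g}\le W_m(\lambda m^{1-a})^g$ for $1\le g\le m$.*

*Proof.* A sentence $q$ with $v$ variables has $n(n-1)\cdots(n-v+1)/|\mathrm{Aut}\,q|$ variants inside $\Lambda_n$. Dividing by $n!$ and summing over $n$ gives $e/|\mathrm{Aut}\,q|$. This proves 1, and shows that $\sum w_n=eW_m$.

If $w_n>0$, then
$$\frac{w_{n+1}}{w_n}=\frac1{n+1}\prod_{i=0}^{m-1}\Bigl(1+\frac{M(n+1)-M(n)}{M(n)-i}\Bigr).$$
For $n<m^{0.9}$ each factor of the product is at least $1+1/n$, so the ratio exceeds 3. For $n\ge m^{0.9}$ each factor is $1+a/n+O(n^{-2}+mn^{-3})$, so the logarithm of the ratio is
$$\Bigl(\frac{am}n-\frac{am}\nu\Bigr)+\ln\frac\nu n+O(m^{-0.7}).$$
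The first two terms both have the sign of $\nu-n$. If $|n-\nu|\ge m^{2/3}/2$, the second has absolute value at least $2m^{-1/3}$. From that distance on, each step away from $\nu$ therefore multiplies $w_n$ by at most $\exp(-m^{-1/3})$. This proves 2.

Finally, $W_{m+1}/W_m$ is the expectation of $(M(n)-m)/(m+1)$. By 2 there is thus a constant $c>0$ with $W_i/W_{i-1}\ge c\,i^{a-1}/\ln^a(i+1)$ for all $i\ge1$. Multiply these inequalities and use $m(m-1)\cdots(m-g+1)\ge(m/3)^g$. □

### 3.2 Symmetry and Deletion

We will often bound a family $\mathcal F$ by *deletion*. From each member $q$ we delete a suitable set $E$ of $g$ literals, leaving $q_0$. If every $q_0$ arises from at most $\Phi$ members, then $|\mathcal F|\le\Phi N_{m-g}$. In bounding $\Phi$ we may fix one variant of $q_0$ and take all variables of $q$ from a fixed pool of $am$ variables.

A sentence is *symmetric* if it has an automorphism other than the identity.

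**Lemma 7.** *At most $\lambda W_m/m$ sentences with $m$ literals are symmetric, and so $N_m=(1+o(1))W_m$. If $a=2$, at most $\lambda W_m/m^{3/2}$ are both symmetric and reduced.*

*Proof.* A symmetric $q$ has an automorphism $\pi$ of prime order $\ell$. Let $S$ be the set of variables that it moves, and delete the set $E$ of the $g$ literals that meet $S$. Then $|S|\le ag$, and $E$ consists of $g/\ell$ orbits of size $\ell$. In particular $g\ge2$.

Given $q_0$, $\ell$ and $|S|$, we can name the variables of $S$ so that $\pi$ is a prescribed permutation. Then $E$ is determined by one literal from each orbit. These $g/\ell\le g/2$ literals form a subset of a known set of $O(gm^{a-1})$ literals. Hence $\Phi\le(Cm^{(a-1)/2})^g$ for a constant $C$.

Put $\kappa=\max_{i<m}N_i/W_i$. By Lemma 6, the number of symmetric sentences is at most
$$\kappa W_m\sum_{g\ge2}(\lambda m^{-1/2})^g .$$
So $N_m/W_m\le1+\kappa\lambda/m$. By induction $\kappa$ is bounded, and the first claim follows.

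Let $a=2$ and let $q$ be reduced. The terms with $g\ge3$ obey the second bound, so suppose $E=\{L,L\pi\}$. If $L$ had a variable outside $S$, it would have just one variable $x$ in $S$, and $q\{x/x\pi\}=q-\{L\}$. This is impossible. So all variables of $E$ are in $S$, and $\Phi=O(1)$. This case contributes $O(N_{m-2})\le\lambda W_m/m^2$. □

By Lemmas 6 and 7, deletion now gives
$$\Pr(\mathcal F)\le\Phi\cdot(\lambda m^{1-a})^g. \tag{1}$$

### 3.3 Regular Sentences

A *type* is a full pattern in $\Pi$ together with one of its slots. Every occurrence of a variable in a full literal has a type.

**Definition 8.** A set $Q$ of literals is *clean* if there are no terms $t_0,\dots,t_a$, equal or not, such that $A(t_{i_1},\dots,t_{i_a})\in Q$ for every full $A\in\Pi$ and all distinct indices $i_1,\dots,i_a$.

Given $\delta>0$, a sentence $q$ with $m$ literals is *regular* if the following hold.

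- **R1.** Every term has degree at most $\ln^2m$, at most $\ln^2m$ literals are not full, and the number of variables is within $2m^{1-\delta}$ of $\nu$.
- **R2.** Every set $U$ of at least $m^{1-\delta}$ variables of $q$ has, in total, at least $\delta|U|\ln m$ occurrences of each type.
- **R3.** Let $Q\subseteq q$ be clean with $|Q|\le m^{2\delta}$. Let $U\subseteq Z\subseteq\mathrm{var}(q)$ with $|U|\ge m^{1-\delta}$ and $|Z|\le3|U|$, and let $\theta$ map $Z$ to terms of $Q$. Then at least two literals $L\in q$ meet $U$ and satisfy $\mathrm{var}(L)\not\subseteq Z$ or $L\theta\notin Q$.

Condition R3 prevents a large part of $q$ from being mapped onto a small clean part.

**Lemma 9.** *There is a constant $\delta\in(0,\frac14)$ such that $q$ is regular except with negligible probability.*

*Proof.* Use Lemma 6 and fix $n$ with $|n-\nu|\le m^{2/3}$. For $T\subseteq\Lambda_n$, the number $X=|q\cap T|$ is hypergeometric with mean $\mu=\Theta(|T|n^{1-a}\ln m)$. We use the Chernoff bounds $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge x)\le e^{-x}$ for $x\ge7\mu$ [5, Theorem 2.10].

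Only $O(n^{a-1})$ literals contain a given variable, and only $O(n^{a-1})$ are not full. By Lemma 4, ground terms occur only in the latter. The upper tail bound therefore gives the first two parts of R1.

We prove R2 and R3 for all $U,Z\subseteq\{x_1,\dots,x_n\}$ and all clean $Q\subseteq\Lambda_n$ of the stated sizes. Put $u=|U|$. For R2, let $T$ consist of the literals with an occurrence of the given type in $U$. Then $|T|=\Omega(un^{a-1})$.

For R3, let $T$ consist of the $L\in\Lambda_n$ that meet $U$ and satisfy $\mathrm{var}(L)\not\subseteq Z$ or $L\theta\notin Q$. If $u\le n/6$, half of the variables are outside $Z$, so $|T|=\Omega(un^{a-1})$. If $u>n/6$, we use that $Q$ is clean: any $a+1$ variables of $U$ include the variables of a full literal in $T$. Hence $|T|\ge\binom u{a+1}/n=\Omega(un^{a-1})$.

In all cases $\mu\ge cu\ln m$, with $c>0$ independent of $\delta$. If $\delta\le c/2$, a violation requires $X\le\mu/2$ and has probability at most $m^{-cu/8}$.

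For given $u\ge m^{1-\delta}$ there are at most $m^{\delta u}$ choices of $U$, $(2u+1)m^{3\delta u}$ of $Z$, $e^u$ of $Q$, and $(O(m^{2\delta}))^{3u}$ of $\theta$. Together with the choice of a type, this is at most $m^{11\delta u}$. If $11\delta\le c/16$, the sum over all choices and all $u$ is negligible.

By this form of R2, fewer than $m^{1-\delta}$ of the $x_i$ are unused. That gives the last part of R1. □

We fix this $\delta$. Condition R2 has the following consequence for regular sentences.

- **R4.** For every constant $d$ and every type, fewer than $m^{1-\delta}$ variables have at most $d$ occurrences of that type.

### 3.4 Leaves

In this subsection $a=2$. A *leaf* is a variable of degree 1 whose literal is full. The other variable of that literal is its *partner*. A sentence is *tight* if, for every leaf, the partner has degree at least 2 and has no second occurrence of the type that it has in the leaf's literal. Sentences without leaves are tight.

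*Example 2.* In $\{P(x,y),P(y,u),P(u,x),P(u,z)\}$ the leaf $z$ has partner $u$. The sentence is not tight, and $\{z/x\}$ removes its last literal. With $\neg P(u,z)$ as last literal it is tight and reduced.

**Lemma 10.** *Let $p_j$ be the probability of exactly $j$ leaves. Then $p_0=(1+o(1))/\nu$, and $p_j\le\lambda/m$ for every fixed $j$.*

*Proof.* A *split* of $q$ is a pair $(L,y)$, where $L\in q$ is full and $y$ is a variable of $L$ of degree at least 3. It replaces $y$ in $L$ by a new variable $z$, and so adds exactly one leaf.

A *merge* of $q'$ is a pair $(z,y)$, where $z$ is a leaf with literal $L'$, the variable $y$ has degree at least 2 and is not in $L'$, and $L'\{z/y\}\notin q'$. It applies $\{z/y\}$.

The two operations are inverse to each other. The automorphisms that fix a split correspond to those that fix the inverse merge. By the orbit-stabilizer formula,
$$\sum_{q\text{ with }j-1\text{ leaves}}\Pr(q)\,\#\text{splits}(q)=\sum_{q'\text{ with }j\text{ leaves}}\Pr(q')\,\#\text{merges}(q'). \tag{2}$$

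By R1 and R4, a regular sentence has $2m-O(m^{1-\delta})$ splits. If it has $j$ leaves, it has $j(\nu+O(m^{1-\delta}))$ merges, because $y$ can be excluded only if it has degree 1 or lies in a literal with the partner of $z$. Any sentence has $O(m^2)$ splits and merges.

Put $r=2m/\nu=\ln\nu$. Uniformly in $j\ge1$, equation (2) gives
$$p_j=\bigl(1+O(m^{-\delta}\ln m)\bigr)\frac rj\,p_{j-1}+O(\varepsilon),$$
with $\varepsilon$ negligible. Since $\sum_i r^i/i!=\nu$, iteration yields
$$p_j=(1+o(1))\,p_0\,\frac{r^j}{j!}+O(\nu\varepsilon)$$
uniformly for $j\le J=\lceil\ln^2m\rceil$. In particular $p_J=o(1)$. For $J<j\le2m$ we have $p_j\le p_{j-1}/2+O(\varepsilon)$, so these terms sum to $o(1)$. Summing over all $j$ gives $1=(1+o(1))p_0\nu+o(1)$. Both claims follow. □

**Lemma 11.** *Every regular reduced sentence is tight, and $\Pr(\text{tight})=(1+o(1))/\nu$.*

*Proof.* Let $z$ be a leaf of a regular sentence, with literal $L$ and partner $u$. If $u$ has a second occurrence of the same type, a substitution for $z$ maps $L$ to that other literal. If $u$ has degree 1, a substitution for $z$ and $u$ maps $L$ to any other literal of its pattern, and one exists by R2. In both cases the sentence is not reduced.

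Next we count as in (2), but only the merges $(z,y)$ of tight sentences in which $y$ is not the partner of any leaf. A regular tight sentence with a leaf has at least $\nu/2$ of these. The result is again tight, since the partners of the remaining leaves keep their degrees and their numbers of occurrences of each type.

Conversely, suppose a split $(L,y)$ produces a tight sentence. Then the other variable of $L$ has only one occurrence of its type in $L$. By R4, a regular sentence has $O(m^{1-\delta})$ such splits. Therefore
$$\tfrac\nu2\Pr(\text{tight, with a leaf})\le O(m^{1-\delta})\Pr(\text{tight})+\text{a negligible term}.$$
Hence $\Pr(\text{tight})=(1+o(1))p_0$. □

### 3.5 Mapping a Sentence into Itself

We return to $a\ge2$. If $a=2$, put $\gamma=1/\nu$. If $a\ge3$, put $\gamma=1$ and call no variable a leaf. In both cases a sentence has no leaves with probability $(1+o(1))\gamma$. In this subsection we assume:

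**(A)** If $a=2$, then either all patterns in $\Pi$ are full, or two full patterns in $\Pi$ differ in sign or predicate symbol.

A *near-endomorphism* of $q$ is a substitution $\theta$ on the variables of some $q'\subseteq q$, such that $|q-q'|\le1$ and $q'\theta\subseteq q$. The literal in $q-q'$, if any, is its *exception*. Exceptions will be needed in Sect. 4. We say that $\theta$ *moves* $x$ if $x\theta\ne x$.

Put $K=3\lceil(a+4)/\delta\rceil$. A set $S$ of variables is *thin* if at most $K|S|$ literals meet it.

**Lemma 12.** *The probability that $q$ is regular and clean, and has a near-endomorphism whose set of moved variables is not thin, is $O(m^{-2})$.*

*Proof.* Let $\theta$ be such a near-endomorphism, moving the set $S$, and put $s=|S|$. Call a term *heavy* if it is the image of more than $2m^{1-\delta}$ variables of $S$. Let $Q_1$ be the set of literals of $q$ that contain a heavy term. Let $U$ be the set of $x\in S$ for which $x\theta$ is a term of $Q_1$.

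*Step 1: more than $Ks$ literals meet $S-U$.* If no term is heavy, then $U$ is empty and this is the assumption. Otherwise $s>2m^{1-\delta}$. Let $Q$ consist of the literals of $q$ that contain a term of $Q_1$, so $Q_1\subseteq Q$. There are $O(m^\delta)$ heavy terms, and R1 gives $|Q|\le\lambda m^\delta\le m^{2\delta}$. As a subset of $q$, the set $Q$ is clean.

Let $Z$ be the set of variables of $q$ whose image is a term of $Q$. Then $U\subseteq Z\subseteq S\cup\mathrm{var}(Q)$. Apart from the exception, every literal that meets $U$ is mapped into $Q$, and hence has all its variables in $Z$. If $|U|\ge s/2$, then $|Z|\le3|U|$ and R3 is violated. So $|S-U|>s/2$, and R2 proves the claim.

*Step 2: choosing literals to delete.* Take $Ks$ literals that meet $S-U$, other than the exception. For each of them, $L\theta$ lies in $q$, differs from $L$, and contains no heavy term. Join $L$ to $L\theta$ whenever both are among these literals. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colourable. Let $E$ consist of $g=Ks/3$ literals of one colour. Then $E\theta\subseteq q_0=q-E$.

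*Step 3: counting.* Given $q_0$, there are $(O(m^{a+1}))^s$ choices for $S$ and $\theta$, because literals over the pool have $O(m^a)$ terms in all. To specify $L\in E$, we choose:

- a variable $x\in S$ of $L$, in $s$ ways;
- the literal $L\theta\in q_0$, which contains $x\theta$, in at most $\ln^2m$ ways;
- the pattern of $L$ and the slot of $x$, in $O(1)$ ways;
- the other variables of $L$, of which there are at most $a-1$. Their images are now known and not heavy, so each has at most $2m^{1-\delta}+1$ possibilities.

Thus $E$ is a $g$-element subset of a known set of $s\lambda m^{(a-1)(1-\delta)}$ literals. Since $g\ge s$, this leaves at most $(\lambda m^{(a-1)(1-\delta)})^g$ choices. By (1), the probability for a given $s$ is at most
$$(O(m^{a+1}))^s(\lambda m^{-\delta})^{Ks/3}\le(\lambda m^{-3})^s .$$
Now sum over $s\ge1$. □

It remains to deal with thin sets. Two variables are *adjacent* if they occur in a common literal of $q$. A set of variables is *connected* if it induces a connected graph under this relation.

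**Lemma 13.** *The probability that $q$ is regular, has no leaves, and violates one of the following statements is $o(\gamma)$.*

1. *$q$ is clean.*
2. *No connected set of two or more variables is thin.*
3. *There is no variable $x$ of $q$ of degree at most $K$ with $q\{x/t\}\subseteq q$ for a term $t\ne x$.*

*Proof.* If $g$ is bounded and the members of $\mathcal F$ have no leaves, then (1) improves to
$$\Pr(\mathcal F)\le\lambda\gamma\,\Phi\,m^{(1-a)g}. \tag{3}$$
Only $a=2$ needs an argument. There $q_0$ has at most $2g$ leaves, and by Lemmas 7 and 10 there are at most $\lambda W_{m-g}/m$ such sentences. So for bounded $g$ it suffices to show $\Phi m^{(1-a)g}\le\lambda/m$.

*Statement 1.* Let $t_0,\dots,t_a$ witness that $q$ is not clean. By Lemma 4 each $t_i$ contains at most one variable. Fix a full $A\in\Pi$.

- If $a\ge3$ and all $t_i$ equal $t$, delete $A(t,\dots,t)$. Here $g=1$ and $\Phi=O(m)$.
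- If $a\ge3$ and, say, $t_1\ne t_2$, delete $A(t_1,t_2,t_3,\dots,t_a)$ and $A(t_2,t_1,t_3,\dots,t_a)$. Here $g=2$ and $\Phi=O(m^a)$.
- If $a=2$ and the three terms are distinct, delete the six literals $A(t_i,t_j)$. Here $g=6$ and $\Phi=O(m^3)$.
- If $a=2$ and two terms equal $t$, then $A(t,t)\in q$ is not full. By (A), two full patterns give different literals when $t$ is put in both slots. Delete these. Here $g=2$ and $\Phi=O(m)$.

In each case $\Phi m^{(1-a)g}=O(1/m)$.

*Statement 2.* Let $S$ be connected and thin, with $s=|S|\ge2$. Delete the set $E$ of the $g$ literals that meet $S$, so $s/a\le g\le Ks$. The incidence graph between $S$ and $E$ is connected. Take a spanning tree, rooted in $S$.

Record its shape as a plane tree, the pattern of each literal, and the slot belonging to each tree edge. This can be done in $C^g$ ways for a constant $C$. The variables of $S$ do not occur in $q_0$, so we may name them in the order in which the tree is traversed. The tree then fills $s+g-1$ slots, and every other slot is filled from the pool. Hence
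$$\Phi\le C^g(am)^{(a-1)g-s+1}.$$
For $s=2$ we apply (3). For $s\ge3$, (1) gives a total probability of at most
$$\sum_{s\ge3}\ \sum_{g\le Ks}\lambda^gm^{1-s}\le\lambda/m^2=o(\gamma).$$

*Statement 3.* Delete the $g\le K$ literals that contain $x$. The term $t$ does not contain $x$, since otherwise repeated substitution would produce arbitrarily large literals in $q$. So the images of the deleted literals lie in $q_0$.

There are $O(m)$ choices for the term $t$ of $q_0$. A deleted literal is determined by its image, which contains $t$, together with its pattern and the slot of $x$. By R1, $\Phi\le\lambda m$. This suffices unless $a=2$ and $g=1$. In that case $x$ is the only variable of its literal, because it is not a leaf, and so $\Phi=O(1)$. □

Call $q$ *good* if it is regular, has no leaves, and lies in neither of the families bounded in Lemmas 12 and 13.

**Lemma 14.** *At least $(1-o(1))\gamma W_m$ sentences with $m$ literals are good. If a near-endomorphism of a good sentence has no exception, or has an exception whose variables all have degree above $K$, then it is the identity. In particular, good sentences are reduced and not symmetric.*

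*Proof.* The count follows from Lemmas 9, 10, 12 and 13.

Suppose such a near-endomorphism $\theta$ moves a variable. Restrict it to one connected component $S$ of the set of moved variables. The restriction either fixes a literal or maps it as $\theta$ does, so it is again a near-endomorphism. By goodness $S$ is thin, and therefore $S=\{x\}$ with $x$ of degree at most $K$. The exception does not contain $x$. Hence $q\{x/x\theta\}\subseteq q$, contrary to statement 3 of Lemma 13. □

### 3.6 The Count

*Proof of Theorem 5.* Let $a\ge2$ and let $\Pi$ contain all patterns. Both signs occur, so (A) holds. By Lemmas 6 and 7, $N(m)=(1+o(1))W_m$. By Lemma 14, $R(m)\ge(1-o(1))\gamma W_m$. This proves part 1 and the lower bound in part 2.

Let $a=2$. By Lemmas 9 and 11, at most $(1+o(1))W_m/\nu$ reduced sentences with exactly $m$ literals are not symmetric. By Lemma 7 the symmetric ones add $o(W_m/\nu)$. Applied to $m-1$, the same bound shows that at most $\lambda W_m/m^2$ reduced sentences have $m-1$ literals. By Lemmas 6 and 7, at most $\lambda W_m/m^2$ sentences have still fewer literals. Hence $R(m)=(1+o(1))W_m/\nu$, which is part 2.

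If $a\le1$, each variable of a sentence carries a nonempty set of one-slot patterns. A sentence is given by its ground literals, for which there are boundedly many choices, and by the multiplicities of these $2^t-1$ sets. This gives $N(m)=\Theta(m^{2^t-1})$. In a reduced sentence no multiplicity exceeds 1, so $R(m)=O(1)$. □

## 4 Logical Equivalence of Horn Sentences

Different reduced sentences can have the same models.

*Example 3.* The sentences $\{P(x,y,z)\}\leftarrow\{P(y,z,x)\}$ and $\{P(x,y,z)\}\leftarrow\{P(z,x,y)\}$ are reduced and are not variants. Each is a resolvent of the other with itself, so they are logically equivalent.

**Definition 15.** A sentence $p$ is *logically minimal* if every sentence that is logically equivalent to $p$ contains a variant of $p$.

Such a sentence is the unique member of its logical equivalence class with the fewest literals.

**Theorem 16.** *Fix $\mathcal L$ and $k$, with width $a$, and let $m\to\infty$. Among the Horn sentences in $\mathcal S(k,m)$, the proportion of logically minimal ones is*

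1. *$1-o(1)$, if $a\ge3$;*
2. *at least $(1-o(1))(\ln m)/(2m)$, if $a=2$ and at least two predicate symbols occur in full patterns;*
3. *at least $m^{-O(1)}$, whenever $a=2$.*

**Lemma 17.** *Let $B$ be a finite set of atoms and $H\notin B$ an atom with $\mathrm{var}(H)\subseteq\mathrm{var}(B)$. Suppose that $B\theta\subseteq B\cup\{H\}$ only if $\theta$ is the identity on $\mathrm{var}(B)$. Then $p=\{H\}\leftarrow B$ is logically minimal.*

*Proof.* We use interpretations whose domain is the set of all terms, with function symbols interpreted freely. Such an interpretation is given by its set of true atoms, and its valuations are substitutions.

Let $p'=C\leftarrow D$ be logically equivalent to $p$, where $C$ and $D$ are sets of atoms. The interpretation $B$ falsifies $p$, and hence $p'$. So there is a $\beta$ with $D\beta\subseteq B$ and $C\beta\cap B=\emptyset$. In particular $C\cap D=\emptyset$. The interpretation
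$$I=D\cup\{A\mid A\beta=H,\ A\notin C\}$$
therefore falsifies $p'$, and hence $p$. So there is an $\alpha$ with $B\alpha\subseteq I$ and $H\alpha\notin I$.

Now $B\alpha\beta\subseteq B\cup\{H\}$, so $\alpha\beta$ is the identity on $\mathrm{var}(p)$. Thus $p\alpha$ is a variant of $p$. For $A\in B$ we have $A\alpha\in I$ and $A\alpha\beta\ne H$, so $A\alpha\in D$. Also $H\alpha\notin I$ and $H\alpha\beta=H$, so $H\alpha\in C$. Hence $p\alpha\subseteq p'$. □

*Proof of Theorem 16.* Let $\Pi^0$ be the set of all positive patterns, with weighted count $W^0_m$. A Horn sentence is determined by its set of atoms, the choice of a head if it has one, and whether the head also occurs in the body. If it does, there are at most $m-1$ atoms. Lemmas 6 and 7 do not use (A), and they show that $\mathcal S(k,m)$ has at most $(1+o(1))\,mW^0_m$ Horn sentences.

In cases 1 and 2 take $\Pi=\Pi^0$. In case 3 take the full patterns of $\Pi^0$. Then (A) holds.

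Let $q$ be a good set of $m$ atoms. By R4, all but $Km^{1-\delta}$ atoms $H\in q$ have only variables of degree above $K$. For each such $H$, Lemmas 14 and 17 show that $\{H\}\leftarrow q-\{H\}$ is logically minimal. Different pairs $(q,H)$ give different sentences, because $q$ is not symmetric. We obtain at least $(1-o(1))\gamma mW_m$ logically minimal Horn sentences. This proves 1 and 2.

In case 3, $W_m/W^0_m$ is the probability that a random sentence over $\Pi^0$ has only full literals. Given $n$ with $|n-\nu|\le m^{2/3}$, this probability is $(1-O(1/n))^m=m^{-O(1)}$. □

## 5 Comparison of $\rho_{\mathrm r}$ with $\rho_{\mathrm L}$

Restrict both operators to $\mathcal S(k,m)$. By the completeness theorem of [14], $\rho_{\mathrm r}$ derives exactly the $R(m)$ reduced sentences from the empty sentence. Suppose that $\rho_{\mathrm L}$ is implemented as discussed in [14, Sect. 5], with variants identified and repeated literals suppressed. Then it derives at most $N(m)$ sentences.

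**Corollary 18.** *Fix $\mathcal L$ and $k$. An operator that derives a subsume equivalent of every sentence in $\mathcal S(k,m)$ derives at least $N(m)/m^{O(1)}$ sentences. For $a=2$ it derives at least $(1-o(1))N(m)(\ln m)/(2m)$, and for $a\ge3$ at least $(1-o(1))N(m)$. The last two bounds are attained by $\rho_{\mathrm r}$.*

*Proof.* It needs one sentence from each of $R(m)$ classes. Apply Theorem 5. □

In the same way, Theorem 16 bounds any operator that only has to find each Horn sentence up to logical equivalence. For $a\le1$ the space has polynomial size, so there too the gain is at most polynomial.

These factors should be set against the size of the space. For $a\ge2$, Lemma 6 gives $N(m)\ge(m^{a-1}/\lambda)^m$. The language used in [14] to illustrate the redundancy of $\rho_{\mathrm L}$ has one constant, one unary function and one binary predicate. Its width is 2, so $\rho_{\mathrm r}$ divides a space of at least $m^{(1-o(1))m}$ sentences by about $2m/\ln m$. For the language of *plus*, the factor tends to 1.

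The comparison concerns the whole bounded space. A run of an inference system that visits only a small part of it may still gain much more from reduction.

## 6 Reduction and Random Graphs

Reduced sentences correspond to cores in graph theory. It is classical that almost all graphs on $n$ vertices have no endomorphism except the identity [4]. Bonato and Prałat [2] showed that random graphs are cores for a wide range of edge probabilities, with degrees that are at least a power of $n$. Counting by literals leads to much sparser structures, in which the average degree is only about $\ln m$. For graphs of that density, Wright [16] excluded automorphisms, and Linial and Mosheiff [7] extended this to the 2-cores of sparser graphs. Reduction concerns maps that need not be injective and that may send variables to compound terms. In width 2 it also requires the asymptotic probability of an event that almost never occurs.

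Several of our tools are borrowed. Lemma 6 adapts Stam's urn model for set partitions [13]. Cameron, Prellberg and Stark [3] used related sums to count graphs by their edges. The splits and merges of Sect. 3.4 are an instance of the switching method [9].

## 7 Conclusions

For a finite language and a fixed bound on literal size, we have determined the asymptotic proportion of reduced sentences. Reduction shrinks the space by a polynomial factor in width at most 1, by about $2m/\ln m$ in width 2, and by a factor tending to 1 in every larger width. No operator that is complete up to subsume equivalence can do better. For Horn sentences, logical equivalence also gains at most a polynomial factor, and asymptotically nothing in width at least 3.

We have not determined the number of logical equivalence classes of general sentences, and for Horn sentences of width 2 we have only a lower bound. The case in which $k$ grows with $m$ also remains open.
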